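# A Short Proof that the Sequence-Form Programs for Finite Horizon Decentralized POMDPs Are Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

Aras and Dutech (2010) showed that an optimal joint policy of a finite horizon Decentralized Partially Observable Markov Decision Process (DEC-POMDP) can be obtained from a Mixed Integer Linear Program (MILP). This paper gives a short, self-contained proof of their theorem, for any number of agents, any horizon and rewards of any sign. The proof rests on two remarks. First, every policy is an average of pure policies. This shows both that the feasible policies of the MILP are pure and that pure policies suffice. Second, a pure joint policy selects a Cartesian product of histories, and the continuous variables of the MILP can reach their prescribed total only by being equal to 1 throughout this product. We also prove the two game-theoretic variants of the theorem, without using the duality theorem of linear programming.

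## 1. Introduction

A mathematical program for a planning problem is *exact* if each of its optimal solutions describes an optimal policy. We are concerned with three such programs for DEC-POMDPs (see Section 1.1). We explain what the existing arguments for their exactness involve (see Section 1.2) and what can replace them (see Section 1.3).

### 1.1 Context

In a DEC-POMDP, several agents share one reward, but each acts on its own observations. The finite horizon problem is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002). In the *sequence-form* of Koller, Megiddo, and von Stengel (1994), the policies of an agent are the solutions of a linear system, and the value of a joint policy is multilinear.

Aras, Dutech, and Charpillet (2007) proposed to replace each product in this value by a new variable, controlled only through a few counting constraints. They stated their theorems without proof. Aras and Dutech (2010) gave the program in its final form, called **MILP**, and proved it exact. This is their Theorem 4.1, which we call the *main theorem*. Their Theorems 5.1 and 5.2 concern two variants, **MILP-2 agents** and **MILP-$n$ agents**, which are related to the equilibrium programs of Sandholm, Gilpin, and Conitzer (2005).

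### 1.2 Motivations

The difficulty in the main theorem is that the new variables are continuous, and no single constraint ties one of them to the product it stands for. The published proof uses two inductions to show that feasible policies are pure (their Lemmas 3.1 and 3.2). It then cuts the support of the new variables into slices, bounds each slice and sums the bounds (their Lemma 4.1, Equations 46–58). The existence of a pure optimal policy is quoted from Nair, Tambe, Yokoo, Pynadath, and Marsella (2003).

The closest later argument that we know of concerns the *compact linearization* of Liberti (2007). Mallach (2017, Theorem 3) proves it correct for products of two binary variables subject to linear equations, which covers the linearization step of **MILP** for two agents. He derives the three standard linearization inequalities for each product, the last one by contradiction.

Mostafa and Lesser (2011) also observe that upper bounds and a prescribed sum enforce a product identity, in a two-agent program for structured problems. Their program for more agents is a relaxation. Zhang, An, and Černý (2021) treat teams of any size, but their program has separate constraints for each product, which is what **MILP** is designed to avoid.

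### 1.3 Contributions

We prove the main theorem by describing the whole feasible set of **MILP**. One averaging argument replaces the two purity lemmas and the quoted result. One count, the same for any number of agents, replaces both the slices and the product-by-product inequalities. The two variants then follow from one identity and backward induction. All the facts that we use are proved below.

Our contribution is this shorter route. The programs and the theorems are those of Aras and Dutech, as is the remark that the new variables vanish outside the selected histories (their Equation 50). The averaging argument is due to Kuhn (1953). The comparison of a sum with its upper bounds is present, in some form, in the arguments of Aras and Dutech, of Mostafa and Lesser, and of Mallach.

### 1.4 Overview of this Article

Section 2 fixes the model and Section 3 proves two classical facts about the sequence-form. The main theorem is proved in Section 4 and its variants in Section 5. Section 6 discusses the proofs and Section 7 concludes.

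## 2. DEC-POMDP

This section sets up the notation, which is mostly that of Aras and Dutech (2010).

### 2.1 Formal Definition

A **DEC-POMDP** has a set of agents $I=\{1,\dots,n\}$, a set of states $S$ and, for each agent $i$, a set of actions $A_i$ and a set of observations $O_i$. These sets are finite and non-empty.

The process lasts $T\ge1$ periods and starts in a state $s^1$ drawn from a distribution $\alpha$. In period $t$, the agents take a joint action $a^t$ and earn $R(s^t,a^t)\in\mathbb R$. If $t<T$, the state $s^{t+1}$ is drawn from $\mathbb P(s^t,a^t,\cdot)$, and then a joint observation $o^{t+1}$ is drawn from $\mathbb G(a^t,s^{t+1},\cdot)$.

### 2.2 Histories and Policies

A **history** of agent $i$ of length $t$, where $1\le t\le T$, is a sequence $a^1.o^2.a^2\cdots o^t.a^t$ of its own actions and observations. The set $\mathcal H_i$ of histories splits into the set $\mathcal E_i$ of **terminal** histories, of length $T$, and the set $\mathcal N_i$ of the others. We write $\mathcal E=\times_i\mathcal E_i$ for the set of terminal **joint histories**. The subscript $-i$ means that the component of agent $i$ is left out.

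An **information set** of agent $i$ is either the empty sequence $\varnothing$ or a sequence $h.o$ with $h\in\mathcal N_i$ and $o\in O_i$. Deleting the last action of a history $h$ leaves an information set, denoted $\varphi(h)$.

A **policy** $\pi_i$ assigns a distribution $\pi_i(\cdot\mid\varphi)$ on $A_i$ to each information set $\varphi$. It is **pure** if all these distributions are point masses. The agents randomize independently. The **value** of a joint policy is $\mathbb E\big[\sum_{t=1}^T R(s^t,a^t)\big]$, and a joint policy is **optimal** if no joint policy, pure or not, has a larger value.

## 3. Sequence-Form of DEC-POMDPs

This section expresses policies and their values as vectors and polynomials. Both lemmas are classical (Kuhn, 1953; Koller et al., 1994; von Stengel, 1996).

### 3.1 Policies in Sequence-Form

The **sequence-form** of a policy $\pi_i$ gives each history $h$ the weight

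$$x_i(h)=\prod_{\varphi.a\ \text{prefix of}\ h}\pi_i(a\mid\varphi).\tag{1}$$

Here and below, a sequence counts as a prefix and as an extension of itself. These weights satisfy the **policy constraints**

$$\sum_{a\in A_i}x_i(a)=1,\tag{2}$$

$$\sum_{a\in A_i}x_i(h.o.a)=x_i(h),\qquad\forall h\in\mathcal N_i,\ \forall o\in O_i,\tag{3}$$

$$x_i(h)\ge0,\qquad\forall h\in\mathcal H_i.\tag{4}$$

Let $X_i$ be the set of solutions of (2)–(4). A member of $X_i$ is called pure if it is the sequence-form of a pure policy.

**Lemma 3.1.** *Every $x_i\in X_i$ is the sequence-form of a policy, and is a convex combination of pure members of $X_i$.*

*Proof:* Take $\pi_i(a\mid\varphi)$ proportional to $x_i(\varphi.a)$, and arbitrary if these weights vanish for all $a$. The constraints give $x_i(a)=\pi_i(a\mid\varnothing)$ and $x_i(h.o.a)=x_i(h)\,\pi_i(a\mid h.o)$, which is (1).

Now draw one action from $\pi_i(\cdot\mid\varphi)$ for each $\varphi$, independently. This defines a random pure policy. The information sets along a history $h$ are distinct, so the expected weight of $h$ under this policy is the product (1). □

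### 3.2 Value of a Joint Policy

Read $j\in\mathcal E$ as a sequence $a^1.o^2\cdots o^T.a^T$ of joint actions and joint observations. Starting from $\beta_j^1=\alpha$, define observation probabilities $\theta_j^{t+1}$ and belief states $\beta_j^{t+1}$ by

$$\theta_j^{t+1}\,\beta_j^{t+1}(s')=\mathbb G(a^t,s',o^{t+1})\sum_{s\in S}\beta_j^t(s)\,\mathbb P(s,a^t,s').$$

Here $\theta_j^{t+1}$ is the sum of the right-hand side over $s'$, and $\beta_j^{t+1}=0$ if that sum is zero. The **value of the joint history** $j$, written $\mathcal R(\alpha,j)$ by Aras and Dutech, is

$$\mathcal R(j)=\Big(\prod_{t=2}^T\theta_j^t\Big)\sum_{t=1}^T\sum_{s\in S}\beta_j^t(s)R(s,a^t).\tag{5}$$

**Lemma 3.2.** *A joint policy with sequence-form $x=\langle x_1,\dots,x_n\rangle$ has value*

$$\mathcal V(x)=\sum_{j\in\mathcal E}\mathcal R(j)\prod_{i\in I}x_i(j_i).\tag{6}$$

*Proof:* Let $J$ be the random terminal joint history. Given the joint actions and observations that precede it, $a^t$ is independent of $s^t$. By Bayes' rule and induction on $t$, the law of $s^t$ given $a^1.o^2\cdots o^t.a^t$ is therefore $\beta_J^t$. Hence the value of the policy is the expectation of $\sum_t\sum_s\beta_J^t(s)R(s,a^t)$. By the chain rule and (1), the probability that $J=j$ is $\prod_{t=2}^T\theta_j^t\cdot\prod_i x_i(j_i)$. This gives (6). □

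From now on we identify policies with their sequence-forms.

## 4. From Counting to the Main Theorem

This section states the program **MILP** and proves that it is exact.

### 4.1 The Program

Let

$$\tau_i=|O_i|^{T-1},\qquad\tau=\prod_{i\in I}\tau_i,\qquad\tau_{-i}=\tau/\tau_i.$$

The program **MILP** (Aras & Dutech, 2010, Table 3) has a variable $x_i(h)$ for each $i\in I$ and $h\in\mathcal H_i$, and a variable $z(j)$ for each $j\in\mathcal E$.

$$\text{Maximize}\quad\sum_{j\in\mathcal E}\mathcal R(j)z(j)\tag{7}$$

subject to the policy constraints (2)–(4) of every agent and to

$$\sum_{j\in\mathcal E:\ j_i=h}z(j)=\tau_{-i}\,x_i(h),\qquad\forall i\in I,\ \forall h\in\mathcal E_i,\tag{8}$$

$$\sum_{j\in\mathcal E}z(j)=\tau,\tag{9}$$

$$x_i(h)\in\{0,1\},\quad 0\le z(j)\le1,\qquad\forall i\in I,\ \forall h\in\mathcal E_i,\ \forall j\in\mathcal E.\tag{10}$$

**Example** Take two agents with three actions and two observations each, and $T=2$. Then $z$ is an $18\times18$ array. A pure joint policy selects two rows and two columns, and (8) empties all the other rows and columns. Four entries remain. None exceeds 1 and their sum is 4, so each equals 1. The general case is no harder.

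### 4.2 Exactness

**Theorem 4.1.** *The feasible points of* **MILP** *are exactly the pairs $(x,z)$ where $x$ is a pure joint policy and $z(j)=\prod_i x_i(j_i)$ for all $j\in\mathcal E$. The program has an optimal solution, and in every optimal solution $x$ is a pure optimal joint policy.*

*Proof:* A pure policy of agent $i$ gives weight 1 to one terminal history for each of its $\tau_i$ observation sequences, and weight 0 to the other terminal histories. So, for a pure joint policy $x$, the function $j\mapsto\prod_i x_i(j_i)$ is the indicator of a Cartesian product $B(x)$ with sides $\tau_1,\dots,\tau_n$. This set has $\tau$ points, and $\tau_{-i}x_i(h)$ of them have $j_i=h$. Hence $x$ and this indicator form a feasible point.

Conversely, let $(x,z)$ be feasible. By Lemma 3.1, $x_i$ is an average of pure policies, with positive coefficients. Such an average of zeros and ones is an integer only if all its terms are equal. So each of these pure policies agrees with $x_i$ on $\mathcal E_i$. Terminal weights determine all the others through (3), so $x_i$ is pure. Now (8) and $z\ge0$ force $z$ to vanish outside $B(x)$. Its $\tau$ remaining entries are at most 1 and sum to $\tau$ by (9), so they all equal 1.

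Thus **MILP** maximizes $\mathcal V$ over the finite, non-empty set of pure joint policies. Since $\mathcal V$ is linear in each $x_i$, Lemma 3.1 shows that the value of any joint policy is an average of values of pure ones. A best pure joint policy is therefore optimal. □

## 5. From Regrets to the Game-Theoretic Programs

The main theorem is now proved. This section treats the two variants, whose objective is an auxiliary variable.

### 5.1 Regret Constraints

Given a joint policy $x$ and a terminal history $h\in\mathcal E_i$, let

$$c_i(h)=\sum_{j'\in\mathcal E_{-i}}\mathcal R(\langle h,j'\rangle)\prod_{k\ne i}x_k(j'_k).\tag{11}$$

Then $\mathcal V(\langle p,x_{-i}\rangle)=\sum_{h\in\mathcal E_i}p(h)c_i(h)$ for all $p\in X_i$.

Both programs have a free variable $y_i(\varphi)$ for each information set, and variables $w_i(h)$ (the *regret*) and $b_i(h)$ for each history. We abbreviate

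$$Q_i(h)=\sum_{o\in O_i}y_i(h.o)\quad\text{for }h\in\mathcal N_i,\qquad Q_i(h)=c_i(h)\quad\text{for }h\in\mathcal E_i.$$

The **regret constraints** are, for all $i\in I$ and $h\in\mathcal H_i$,

$$w_i(h)=y_i(\varphi(h))-Q_i(h),\tag{12}$$

$$x_i(h)\le1-b_i(h),\qquad0\le w_i(h)\le\mathcal U_i(h)\,b_i(h),\qquad b_i(h)\in\{0,1\}.\tag{13}$$

The constants are those of Aras and Dutech (their Equations 96–99). For $h$ of length $t$, with $j$ ranging over $\mathcal E$,

$$\mathcal U_i(h)=|O_i|^{T-t}\,\tau_{-i}\Big(\max_{j_i\ \text{extends}\ \varphi(h)}\mathcal R(j)-\min_{j_i\ \text{extends}\ h}\mathcal R(j)\Big).\tag{14}$$

The next identity is the regrouping that Aras and Dutech apply to optimal primal and dual solutions (their Equations 73–74). It holds without any optimality assumption.

**Lemma 5.1.** *If (12) holds then, for every $p\in X_i$,*

$$y_i(\varnothing)=\mathcal V(\langle p,x_{-i}\rangle)+\sum_{h\in\mathcal H_i}p(h)w_i(h).$$

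*Proof:* Grouping histories by information set and using (2)–(3) gives

$$\sum_{h\in\mathcal H_i}p(h)\,y_i(\varphi(h))=y_i(\varnothing)+\sum_{h\in\mathcal N_i}p(h)Q_i(h).$$

Subtract $\sum_{h\in\mathcal H_i}p(h)Q_i(h)$ from both sides. □

### 5.2 Program for 2 Agents

When $n=2$, the expression (11) is linear. The program **MILP-2 agents** (Aras & Dutech, 2010, Table 4) maximizes $y_1(\varnothing)$ subject to the policy constraints and the regret constraints. It does not require $x$ to be integral.

**Theorem 5.1.** **MILP-2 agents** *has an optimal solution, and in every optimal solution $x$ is an optimal joint policy.*

*Proof:* At a feasible point, (13) gives $x_1(h)w_1(h)=0$ for all $h$. By Lemma 5.1, the objective then equals $\mathcal V(x)$. So it is enough to extend one optimal joint policy to a feasible point.

Take $x$ pure and optimal, by Theorem 4.1, and fix an agent $i$. From the longest information sets to the shortest, set $y_i(\varphi)=\max_a Q_i(\varphi.a)$. Define $w_i$ by (12), so that $w_i\ge0$. A pure policy $p$ that always takes a maximizing action has $p(h)w_i(h)=0$ for all $h$. Applying Lemma 5.1 to $x_i$ and to $p$ gives

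$$\sum_{h\in\mathcal H_i}x_i(h)w_i(h)=\mathcal V(\langle p,x_{-i}\rangle)-\mathcal V(x)\le0.$$

Hence $w_i(h)=0$ whenever $x_i(h)=1$. The choice $b_i=1-x_i$ therefore satisfies (13), provided that $w_i\le\mathcal U_i$.

To check this bound, let $h$ have length $t$. Then $Q_i(h)$ is a sum of $|O_i|^{T-t}\tau_{-i}$ terms $\mathcal R(j)$ in which $j_i$ extends $h$. Indeed, this follows from (11) when $t=T$ because $x$ is pure, and each step backward adds up $|O_i|$ such sums. Being one of the numbers $Q_i(\varphi(h).a)$, the number $y_i(\varphi(h))$ is a sum of equally many terms in which $j_i$ extends $\varphi(h)$. Subtracting term by term gives $w_i(h)\le\mathcal U_i(h)$. □

### 5.3 Program for Any Number of Agents

The program **MILP-$n$ agents** (Aras & Dutech, 2010, Table 5) maximizes $y_1(\varnothing)$ subject to all the constraints of **MILP** and to the regret constraints, with $c_i(h)$ replaced by

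$$\frac1{\tau_i}\sum_{j\in\mathcal E}\mathcal R(\langle h,j_{-i}\rangle)\,z(j).\tag{15}$$

**Theorem 5.2.** **MILP-$n$ agents** *has an optimal solution, and in every optimal solution $x$ is a pure optimal joint policy.*

*Proof:* By Theorem 4.1, the constraints of **MILP** say exactly that $x$ is pure and that $z(j)=\prod_k x_k(j_k)$. The terminal weights of $x_i$ then sum to $\tau_i$, so (15) equals $c_i(h)$. The proof of Theorem 5.1 now applies unchanged, since it does not use $n=2$ and the feasible point it builds has a pure $x$. □

## 6. Discussion

We first compare the proofs and then answer two questions about their scope.

### 6.1 Analysis of the Proofs

Table 1 shows what takes the place of each part of the original argument.

| Claim | Aras and Dutech (2010) | This paper |
|---|---|---|
| Weights lie in $[0,1]$ | Their Lemma 3.1 | Not needed |
| Binary terminal weights give a pure policy | Their Lemma 3.2 | Averaging |
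| Some optimal joint policy is pure | Quoted | The same averaging |
| $z$ is the product of the $x_i$ | Their Lemma 4.1, by slices | $\tau$ numbers at most 1 that sum to $\tau$ |
| An optimal policy satisfies the regret constraints | Duality theorem | Backward induction and Lemma 5.1 |

Table 1: **Comparison of the proofs.** The first four rows concern the main theorem.

The count in the fourth row also shortens the argument of Mallach (2017) in this setting. It determines all the entries of $z$ at once, it does not pass through the standard linearization inequalities, and it is not limited to products of two variables.

### 6.2 Questions

**Q1: Is any generality lost?**

No. The three programs and their constants are unchanged, and optimality is proved against all stochastic policies. It also holds against mixed policies, whose values are by definition averages of values of pure ones. Nothing is assumed about the signs of the rewards, and observation sequences may have probability zero. The pruning heuristics and cuts of Aras and Dutech are separate results, which we have not considered.

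**Q2: Is the bound $z\le1$ really needed?**

Yes. Take one state, $T=2$ and two agents with $O_1=O_2=\{0,1\}$. Agent 2 has a single action $d$. Agent 1 has actions $u$ and $v$, with rewards 2 and 3. After $u$ the joint observation is surely $(0,0)$, and after $v$ it is uniform. The optimal value is 6, and a policy that starts with $u$ has value at most 5.

Remove the bound $z\le1$ from **MILP**. If $x_1$ starts with $v$, then $z$ has total 4 on joint histories of value at most $6/4$, so the objective is at most 6. If $x_1$ plays $u$ and then $v$, we may set $z=2$ on $\langle u.0.v,\,d.0.d\rangle$ and on $\langle u.1.v,\,d.1.d\rangle$, and $z=0$ elsewhere. This point is feasible and has objective 10. Every optimal solution of the weakened program thus describes a suboptimal policy.

The preliminary description by Aras et al. (2007, Section 5.5 of the arXiv version) mentions only that these variables are non-negative. It should be read with the upper bound of the 2010 program.

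## 7. Conclusion

The exactness of **MILP** follows from two elementary facts: every policy is an average of pure policies, and $\tau$ numbers at most 1 that sum to $\tau$ are all equal to 1. These facts identify the feasible points of the program with the pure joint policies, for any number of agents. One further identity and a backward induction give the exactness of both game-theoretic programs.

## References

Aras, R., & Dutech, A. (2010). An investigation into mathematical programming for finite horizon decentralized POMDPs. *Journal of Artificial Intelligence Research, 37*, 329–396. arXiv:1401.3831.

Aras, R., Dutech, A., & Charpillet, F. (2007). Mixed integer linear programming for exact finite-horizon planning in decentralized POMDPs. In *Proceedings of ICAPS*. arXiv:0707.2506.

Bernstein, D. S., Givan, R., Immerman, N., & Zilberstein, S. (2002). The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research, 27*(4), 819–840.

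Koller, D., Megiddo, N., & von Stengel, B. (1994). Fast algorithms for finding randomized strategies in game trees. In *Proceedings of STOC*, pp. 750–759.

Kuhn, H. W. (1953). Extensive games and the problem of information. In *Contributions to the Theory of Games II*, pp. 193–216. Princeton University Press.

Liberti, L. (2007). Compact linearization for binary quadratic problems. *4OR, 5*(3), 231–245.

Mallach, S. (2017). Compact linearization for binary quadratic problems subject to linear equations. arXiv:1712.05872.

Mostafa, H., & Lesser, V. (2011). Compact mathematical programs for DEC-MDPs with structured agent interactions. In *Proceedings of UAI*. arXiv:1202.3749.

Nair, R., Tambe, M., Yokoo, M., Pynadath, D., & Marsella, S. (2003). Taming decentralized POMDPs: Towards efficient policy computation for multiagent settings. In *Proceedings of IJCAI*, pp. 705–711.

Sandholm, T., Gilpin, A., & Conitzer, V. (2005). Mixed-integer programming methods for finding Nash equilibria. In *Proceedings of AAAI*, pp. 495–501.

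von Stengel, B. (1996). Efficient computation of behavior strategies. *Games and Economic Behavior, 14*(2), 220–246.

Zhang, Y., An, B., & Černý, J. (2021). Computing ex ante coordinated team-maxmin equilibria in zero-sum multiplayer extensive-form games. In *Proceedings of AAAI*. arXiv:2009.12629.
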